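# Dimension-Free Trajectory Libraries above the Noise Floor for Switched Linear Stochastic Systems under Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory library controller replays precomputed inputs and changes branch as a disturbance unfolds. We bound the number of trajectories it needs to meet a finite-horizon metric temporal logic (MTL) specification. The plant is a switched linear system with a known mode schedule and a measured state. Brownian noise of intensity at most $\sigma$ and an unknown gust of $L^2$ norm at most $R$ enter through the same channel. Let the *noise floor* $\sigma\ell$ be the mean peak deviation of the predicates under the noise alone. Let $\bar R=R+\sigma\Phi^{-1}(1-\epsilon/3)$, where $\Phi$ is the normal distribution function. Suppose that the noise-free system can causally meet the specification with margin $\delta\ge C\sigma\ell$ against gusts of norm $2\bar R$, where $C$ is a universal constant. We prove that $\exp(C\ell^2\bar R^2/\delta^2)$ trajectories then give satisfaction probability at least $1-\epsilon$. This is at most $\epsilon^{-O(1)}e^{O(R^2/\sigma^2)}$, whatever the state dimension, the horizon and the numbers of modes and predicates. The exponent is optimal in the worst case up to a constant factor, and no dimension-free bound holds below a small multiple of the noise floor. The main step is a causal version of the dual Sudakov inequality. The bounds count stored trajectories, not the computation needed to select one.

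## I. Introduction

A grid with substantial wind generation faces both continual fluctuations and occasional larger events such as gusts. The requirements on its response involve deadlines, which MTL expresses well. Little time is available for optimization once an event begins, so it is attractive to compute the responses in advance.

Xu, Julius, Topcu and Chow [1] proposed a controller of this kind. They optimize noise-free trajectories against a tightened formula, store $N$ of them, and use feedback to move between the stored inputs. Their guarantee for unexpected disturbances [1, Theorem 3] assumes that the disturbed state lands in an ellipsoid around a stored trajectory. They do not bound the $N$ needed to ensure this, and covering a region of $\mathbb R^n$ by small ellipsoids takes exponentially many.

We show that this growth can be avoided for gusts of bounded energy. It suffices that the margin be a constant multiple of the one that the noise already imposes on a feedforward tube.

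### A. Related Works

Certified neighbourhoods of nominal trajectories underlie probabilistic testing [2], LQR-trees [3] and funnel libraries [4]. Ma et al. [5] reduce stochastic temporal logic planning to deterministic planning by eroding the predicates. Abstraction methods give completeness or near-optimality by partitioning the state space [6], [7]. The abstraction in [8] avoids a state grid, but its size is exponential in the length of its input words. Invariance entropy [9] also counts open-loop inputs, through their growth rate in the horizon.

If the whole gust were known in advance, our count would follow from the dual Sudakov inequality of Pajor and Tomczak-Jaegermann [10]; see also [11], [12]. This is the closest earlier result. A controller, however, must commit to an input before it has seen the rest of the gust. Round-by-round channel simulation [13], [14] respects this constraint, but pays an overhead in every round. We are not aware of an earlier causal form of the dual Sudakov inequality.

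Our proof uses Talagrand's convex hull theorem [15]. It also borrows exponential weights [16], event-triggered sampling [17], rejection sampling from a shared codebook [13], [14], and derandomization by a union bound [18].

### B. Contributions and Advantages

**1. A causal dual Sudakov inequality.** For any seminorm with finite Gaussian mean, signals of bounded energy can be quantized deterministically and causally. The number of codewords obeys the classical noncausal bound, up to a constant in the exponent (Theorem 1).

**2. Dimension-free library feedback.** Above a constant multiple of the noise floor, causal feasibility of the nominal problem for slightly larger gusts yields a library of dimension-free size. This holds for every finite-horizon MTL formula (Theorem 2). For state predicates, the feasibility assumption is nearly necessary for any feedback controller (Theorem 3).

**3. Matching lower bounds.** The exponent and the noise floor threshold are both optimal in the worst case, up to constants (Theorem 4).

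These are existence results, and we have not optimized the constants. The rule that selects a branch may need much more memory than the library itself.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $H=L^2([0,T];\mathbb R^m)$, with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|_2$ and balls $\mathbb B(R)=\{v:\|v\|_2\le R\}$. Equality of elements of $H$ on an interval means equality almost everywhere. The symbols $c,C,c_0,C_1$ denote positive universal constants. Throughout, $\epsilon\in(0,1/4]$, $\theta\in(0,1]$, and

$$\gamma=\log(6/\theta),\qquad R_\epsilon=R+\sigma\Phi^{-1}(1-\epsilon).$$

### A. Switched Stochastic Control Systems

**Definition 1 (System).** The state $x\in\mathbb R^n$ starts at a known point and obeys

$$dx=(A_qx+B_qu)\,dt+\Sigma_q\,dy,\qquad dy=v\,dt+\kappa\,dw. \tag{1}$$

The mode $q=q(t)$ is known and switches finitely often on $[0,T]$. Each $\Sigma_q\in\mathbb R^{n\times m}$ has full column rank. Inputs are integrable and take values in a given set $\mathcal V$.

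A disturbance $y$ is *admissible* if, on some filtered probability space:

- $w$ is an $m$-dimensional Brownian motion;
- the gust $v$ and the matrix $\kappa$ are progressively measurable;
- $\|v\|_2\le R$, and the operator norm of $\kappa$ is at most $\sigma$.

It is *standard* if, in addition, $\kappa\equiv\sigma I$. The *nominal system* is (1) with $\kappa=0$.

The gust and the noise intensity may therefore depend on the past state. Observing $x$ reveals $y$, but not $v$ and $w$ separately. A *controller* is a measurable map $y\mapsto u$ such that $u$ on $[0,t)$ depends only on $y$ on $[0,t]$.

### B. Metric Temporal Logic (MTL)

Let $\varphi$ be an MTL formula whose horizon lies within $[0,T]$, over finitely many predicates $a_i^Tx+c_i^Tu\le b_i$. The robustness of a predicate is its slack. Negation changes the sign, conjunction takes a minimum, and

$$[\![\varphi_1\mathcal U_{\mathcal I}\varphi_2]\!](t)=\sup_{t'\in t+\mathcal I}\min\Big([\![\varphi_2]\!](t'),\inf_{t\le t''<t'}[\![\varphi_1]\!](t'')\Big).$$

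We write $[\![\varphi]\!](x,u)$ for the robustness at time $0$. Positive robustness implies satisfaction. By induction on the formula,

$$[\![\varphi]\!](x,u)\ge[\![\varphi]\!](\xi,u)-\max_i\sup_t|a_i^T(x(t)-\xi(t))|. \tag{2}$$

**Definition 2 (Noise floor).** Let $\Psi(t,s)$ be the transition matrix of $A_{q(\cdot)}$. Let $\mathcal G\subset H$ consist of the kernels

$$s\mapsto\Sigma_{q(s)}^T\Psi(t,s)^Ta_i\,\mathbf 1\{s\le t\}$$

for all $i$ and all rational $t\in[0,T]$. Put

$$\|v\|_{\mathcal G}=\sup_{g\in\mathcal G}|\langle g,v\rangle|,\qquad \ell=E\sup_{g\in\mathcal G}\Big|\int_0^Tg^Tdw\Big|. \tag{3}$$

The *noise floor* is $\sigma\ell$. We exclude the trivial case $\ell=0$.

The mean and median of a Gaussian seminorm are comparable [11]. Hence any feedforward tube that contains the predicate deviations under standard noise with probability $1/2$ has radius at least $c\sigma\ell$. A quadratic bisimulation function of the kind used in [1], [2] bounds $\ell$ from above.

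**Proposition 1.** Suppose that $M\succ0$ and $z>0$ satisfy $A_q^TM+MA_q\preceq0$, $\operatorname{tr}(\Sigma_q^TM\Sigma_q)\le\alpha$ and $z^2a_ia_i^T\preceq M$ for all $q$ and $i$. Then $\ell\le2\sqrt{\alpha T}/z$.

*Proof.* Let $de=A_qe\,dt+\Sigma_q\,dw$ with $e(0)=0$. The process $e^TMe+\alpha(T-t)$ is a nonnegative supermartingale, so $P\{\sup_t\sqrt{e^TMe}\ge s\}\le\min(1,\alpha T/s^2)$. Integrate over $s$ and use $z|a_i^Te|\le\sqrt{e^TMe}$. ∎

### C. Trajectory Libraries

**Definition 3 (Library).** A *library* of size $N$ is a family $(v_j,u_j,\xi_j)_{j=1}^N$, where $\xi_j$ is the nominal trajectory under gust $v_j$ and input $u_j$, such that

$$v_j=v_{j'}\text{ on }[0,t]\quad\Longrightarrow\quad u_j=u_{j'}\text{ on }[0,t). \tag{4}$$

A *library controller* is a controller whose entire input signal is always one of the $u_j$.

A library is thus a tree of trajectories. Every concatenation that the controller can produce is counted in $N$.

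**Definition 4 (Feasibility).** The formula $\varphi$ is *$(R',\delta)$-feasible* if every finite subset of $\mathbb B(R')$ is the set of gusts of a library with $[\![\varphi]\!](\xi_j,u_j)\ge\delta$ for all $j$.

This holds whenever some causal rule, however complicated, gives the nominal system robustness $\delta$ against all gusts in $\mathbb B(R')$.

## III. Causal Covering of Gusts

### A. A Causal Dual Sudakov Inequality

A map $Q$ from a subset of $H$ into $H$ is *causal* if $v=v'$ on $[0,t]$ implies $Q(v)=Q(v')$ on $[0,t]$.

**Theorem 1.** Let $\mathcal G\subset H$ be any countable set for which $\ell$ in (3) is positive and finite. For all $R,\delta>0$ and $\theta\in(0,1]$, there is a Borel causal map $Q:\mathbb B(R)\to\mathbb B((1+\theta)R)$, taking $N$ values, such that

$$\sup_{v\in\mathbb B(R)}\|v-Q(v)\|_{\mathcal G}\le\delta,\qquad \log N\le C\Big(\frac{\gamma\ell R}{\delta}\Big)^2.$$

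*Proof.* See Appendix. ∎

We use the following theorem of Talagrand [15]. Put $\lambda_k=\log(k+2)$ for $k\ge1$. There are $g_k\in H$ with $\|g_k\|_2^2\le1/\lambda_k$ and

$$\mathcal G\cup(-\mathcal G)\subset c_0\ell\cdot\overline{\operatorname{conv}}\{0,g_1,g_2,\dots\}. \tag{5}$$

Define the sublinear functional $[v]=\max(0,\sup_k\langle g_k,v\rangle)$, and let $h_k=\lambda_kg_k$. Then $\lambda_k\ge1$ and

$$\|v\|_{\mathcal G}\le c_0\ell\,[v],\qquad [v]\le\|v\|_2,\qquad \|h_k\|_2^2\le\lambda_k,\qquad\sum_ke^{-2\lambda_k}\le\tfrac12.$$

The proof of Theorem 1 has three steps. Proposition 2 tracks a gust through artificial noise with $O(R^2)$ changes of plan. Proposition 3 uses a tree of simulated noise paths to shrink any finite set of gusts. These paths carry their own switching times, so the times need no separate encoding. The Appendix then iterates the compression.

### B. An Event-Triggered Filter

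**Proposition 2.** Let $R\ge1$, and let $Z$ be an $m$-dimensional Brownian motion under $P$. There are a process $\hat v$, stopping times $0=\tau_0\le\tau_1\le\cdots$ that eventually equal $T$, and continuous $P$-submartingales $V^v$, $v\in\mathbb B(R)$, such that the following hold almost surely.

1. On $[\tau_j,\tau_{j+1})$, the process $\hat v$ follows a signal determined by $Z$ on $[0,\tau_j]$.
2. We have $V_0^v\ge1$ and $0\le V^v\le e^{R^2+2\gamma}$. If $v=v'$ on $[0,t]$, then $V^v=V^{v'}$ on $[0,t]$.
3. If $\tau_j<T$ and $V^v_{\tau_j}>0$, then $j<20R^2$.
4. If $V_T^v>0$, then $\|\hat v\|_2^2\le(1+\theta)R^2$ and $[v-\hat v]\le5\gamma$.

*Proof.* Put $G=\theta R^2/3$ and fix $k_0$ with $\lambda_{k_0}\ge R^2$. Sums run over $k\le k_0$. With $dr=dZ-\hat v\,dt$, define

$$p_k(t)=\exp\Big(-\lambda_k+\int_0^th_k^Tdr-2\int_0^t|h_k|^2ds\Big). \tag{6}$$

The output is computed from a copy $\bar p$, with $\bar p(0)=p(0)$:

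$$\dot{\bar p}_k=-\tfrac32|h_k|^2\bar p_k,\qquad\hat v=G\sum_k\bar p_k^2h_k.$$

Let $e=p-\bar p$. Whenever $|e|^2$ reaches $1/(10G)$, reset $\bar p$ to $p$. Let $\tau_j$ be the $j$th reset time, capped at $T$, and let $D_t$ count the resets up to time $t$. Property 1 holds by construction.

*Dissipation.* Between resets, Itô's formula gives

$$dp_k=p_kh_k^Tdr-\tfrac32|h_k|^2p_k\,dt,\qquad de_k=p_kh_k^Tdr-\tfrac32|h_k|^2e_k\,dt.$$

Set

$$F=|p|^2+|e|^2,\qquad S=\sum_k(p_k^2+e_k^2)|h_k|^2,\qquad f=\sum_ke_k(3p_k-e_k)h_k.$$

Since $p_k^2+e_kp_k=\bar p_k^2+e_k(3p_k-e_k)$, we obtain

$$G\,dF=2(\hat v+Gf)^Tdr-G\sum_k(p_k^2+3e_k^2)|h_k|^2dt.$$

By Cauchy–Schwarz, $|f|^2\le10|e|^2S\le S/G$.

Fix $v\in\mathbb B(R)$. Let $L_t=\exp(\int_0^tv^TdZ-\frac12\int_0^t|v|^2ds)$ and $dP^v=L_T\,dP$. Under $P^v$, the process $W=Z-\int v\,ds$ is a Brownian motion, and the drift of $GF$ is at most

$$2(\hat v+Gf)^T(v-\hat v)-GS\le|v|^2-|\hat v|^2+G^2|f|^2-GS\le|v|^2-|\hat v|^2. \tag{7}$$

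Here we used $2\hat v^T(v-\hat v)=|v|^2-|\hat v|^2-|v-\hat v|^2$. At a reset, $GF$ falls by exactly $1/10$.

*The submartingale.* Define the $P^v$-martingales

$$I_t=L_te^{-\int_0^t|v|^2ds},\qquad J_t=\sum_k\exp\Big(-2\lambda_k-\int_0^th_k^TdW-\tfrac12\int_0^t|h_k|^2ds\Big),$$

and put

$$Y_t=G(F_t+I_t+J_t)+\frac{D_t}{10}+\int_0^t|\hat v|^2ds+\Big(R^2-\int_0^t|v|^2ds\Big).$$

By (7), $Y$ stopped at any $\tau_j$ is a continuous nonnegative $P^v$-supermartingale, with $Y_0\le R^2+2G$. Taking $v=0$ gives $P\{\tau_j<T\}\le10Y_0/j$. Hence there are almost surely finitely many resets, and $Y$ is a $P^v$-supermartingale on $[0,T]$.

Let $\Lambda=R^2+3G=(1+\theta)R^2$ and

$$V_t^v=L_t(\Lambda-Y_t)^+/G.$$

Since $(\Lambda-Y)^+$ is a $P^v$-submartingale, $V^v$ is a $P$-submartingale. It satisfies $V_0^v\ge1$, and up to time $t$ it uses $v$ only on $[0,t]$.

If $V_t^v>0$, then $F_t,I_t,J_t\le\Lambda/G\le e^\gamma$. Moreover, $D_t<20R^2$ and $\int_0^t|\hat v|^2ds\le\Lambda$. This proves properties 2 and 3, and the energy bound in property 4.

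*The error.* Suppose that $V_T^v>0$. For $k\le k_0$, the bounds on $F_T$ and $J_T$ give

$$\int_0^Th_k^Tdr\le3\lambda_k+\gamma/2,\qquad-\int_0^Th_k^TdW\le\tfrac52\lambda_k+\gamma.$$

Add these, use $dr-dW=(v-\hat v)dt$, and divide by $\lambda_k$. We obtain $\langle g_k,v-\hat v\rangle\le\frac{11}2+\frac32\gamma\le5\gamma$. For $k>k_0$, Cauchy–Schwarz gives $\langle g_k,v-\hat v\rangle\le1+\sqrt2\le5\gamma$. ∎

### C. Compression by Simulated Paths

**Proposition 3.** Let $R\ge1$, and let $\mathcal M\subset\mathbb B(R)$ be finite and nonempty. There is a causal map $Q:\mathcal M\to\mathbb B(\sqrt{1+\theta}\,R)$ with $[v-Q(v)]\le5\gamma$ for all $v\in\mathcal M$, and

$$\log|Q(\mathcal M)|\le C_1R^2\log\big(4+R^{-2}\log|\mathcal M|\big)+4\gamma. \tag{8}$$

*Proof.* We build a random tree from Proposition 2. A node $\nu$ at depth $j$ carries a path of $Z$ stopped at $\tau_j$, with end time $t_\nu$. It is a leaf if $t_\nu=T$. Otherwise its children, labelled by pairs $(K,i)$ of positive integers, carry independent Brownian continuations stopped at $\tau_{j+1}$.

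Write $V^v(\nu)$ for the value of $V^v$ at the end of the path of $\nu$. The tree is countable and $\mathcal M$ is finite. Hence, almost surely, properties 1–4 and the optional stopping inequality hold at every node for every $v\in\mathcal M$.

*Selection.* Each $v$ walks down from the root. Suppose that it is at a non-leaf node $\nu$ with $V^v(\nu)>0$. For a fresh continuation from $\nu$, let $\tau$ be its end time and put

$$\rho=V^v_\tau/V^v(\nu),\qquad\omega=\lfloor2\rho\rfloor.$$

Let $E_\nu$ denote expectation over this continuation. Optional stopping gives $E_\nu\rho\ge1$, so $E_\nu\omega\ge1$. Define

$$\mu(s)=E_\nu[\omega\mathbf 1\{\tau\le s\}],\qquad s_K=\min\Big\{s\ge t_\nu:\mu(s)\ge\frac K{K+1}\Big\}\quad(K\ge0).$$

The minima exist because $\mu$ is right-continuous and $\mu(T)\ge1$. For $K\ge1$,

$$E_\nu[\omega\mathbf 1\{s_{K-1}\le\tau\le s_K\}]\ge\frac K{K+1}-\frac{K-1}K=\frac1{K(K+1)}. \tag{9}$$

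Call the child $(K,i)$ *eligible* if its own $\tau$ and $\omega$ satisfy

$$s_{K-1}\le\tau\le s_K,\qquad i\le2K(K+1)\omega.$$

By (9), the eligibility probabilities at level $K$ sum to at least $2$. So level $K$ has no eligible child with probability at most $e^{-2}$, independently over $K$. Each level has finitely many eligible children, because $\omega$ is bounded.

Move to the first eligible child in the lexicographic order of $(\tau,K,i)$. The windows $[s_{K-1},s_K]$ are ordered, so this child exists and lies in the lowest level that has an eligible child. Conditionally on the walk so far, its level satisfies

$$Ee^K\le\sum_{k\ge1}e^ke^{-2(k-1)}\le e^2. \tag{10}$$

An eligible child has $\omega\ge1$, so $V^v$ stays positive. By property 3, the walk reaches a leaf within $d=\lceil20R^2\rceil$ steps. Let $Q(v)$ be the signal $\hat v$ of that leaf. Property 4 gives the energy and error bounds.

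*Causality.* Let $v=v'$ on $[0,t]$, and suppose that both walks are at a non-leaf node $\nu$ with $t_\nu\le t$. By property 2, they assign the same $\omega$ to continuations ending by time $t$. Their functions $\mu$ therefore agree up to $t$.

For $s\le t$, whether $s_{K-1}\le s\le s_K$ is determined by $\mu$ on $[t_\nu,s]$. Thus the two walks have the same eligible children ending by time $t$. They either select the same child or both select children ending after $t$. By induction and property 1, $Q(v)=Q(v')$ on $[0,t]$.

*Counting.* Let $(K_j,i_j)$ be the labels along the walk of $v$, and let $\rho_j$ be the corresponding ratios. By (10), $E\exp(\sum_jK_j)\le e^{2d}$. By Markov's inequality and a union bound, some realization of the tree satisfies

$$\sum_jK_j\le2d+\log(2|\mathcal M|)\quad\text{for every }v\in\mathcal M.$$

Fix this realization. Pad each sequence $(K_j)$ with ones to length $d$. The arithmetic–geometric mean inequality then gives $\prod_jK_j\le B^d$, where $B=4+R^{-2}\log|\mathcal M|$.

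Eligibility gives $i_j\le8K_j^2\rho_j$. The product of the $\rho_j$ telescopes, and is at most $e^{R^2+2\gamma}$ by property 2. Hence

$$\prod_jK_ji_j\le\Pi:=8^dB^{3d}e^{R^2+2\gamma}.$$

There are at most $\Pi^2(\sum_{k\ge1}k^{-2})^{2d'}\le\Pi^23^{d'}$ sequences of $2d'$ positive integers with product at most $\Pi$. Summing over $d'\le d$ gives $|Q(\mathcal M)|\le\Pi^23^{d+1}$. Since $d\le21R^2$, this implies (8). ∎

## IV. Stochastic Controller Synthesis

### A. Feedback Controller Synthesis

The measured disturbance contains white noise, so Theorem 1 does not apply to it directly. We first replace it causally by a signal of bounded energy.

**Proposition 4.** Let $\sigma>0$ and $\bar R=R_{\epsilon/3}$. There is a causal estimator $y\mapsto\tilde v\in\mathbb B((1+\theta)\bar R)$ such that, for every admissible disturbance, with probability at least $1-\epsilon$,

$$\sup_{g\in\mathcal G}\Big|\int_0^Tg^T(dy-\tilde v\,dt)\Big|\le3c_0\gamma\sigma\ell.$$

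*Proof.* Rescale so that $\sigma=1$. Put

$$\beta=\bar R-R,\qquad R'=(1+\theta)\bar R,\qquad G=2\theta R'\bar R.$$

Choose $k_0$ with $\lambda_{k_0}\ge(R+R')^2$ and $\sum_{k>k_0}e^{-2\lambda_k}\le\epsilon/3$.

Define $p_k$ by (6), now with $dr=dy-\tilde v\,dt$. Let $\tilde v=G\sum_{k\le k_0}p_k^2h_k$ until $\int_0^t|\tilde v|^2ds$ reaches $R'^2$, and let $\tilde v=0$ afterwards.

This is a locally Lipschitz differential equation for the finitely many quantities $\int_0^th_k^T\tilde v\,ds$, and the cap prevents explosion. The integrals $\int h_k^Tdy$ are defined from the path of $y$, as limits along a fixed, rapidly convergent sequence of step functions.

Let $X_t=\int_0^t\tilde v^T\kappa\,dw$. Its quadratic variation is at most $R'^2$. By time change and reflection,

$$P\{\sup_tX_t>R'\beta\}\le2\Phi(-\beta)=2\epsilon/3.$$

Off this event, Itô's formula and Cauchy–Schwarz give, up to the time of the cap,

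$$G|p(t)|^2+2\int_0^t|\tilde v|^2ds\le\frac G2+2R'R+2X_t\le(2+\theta)R'\bar R<2R'^2.$$

So the cap is not reached, and $|p(T)|^2\le(2+\theta)/(2\theta)\le e^\gamma$. By (6),

$$\int_0^Tg_k^Tdr\le3+\gamma/2\le3\gamma\qquad(k\le k_0).$$

For $k>k_0$, we have $\langle g_k,v-\tilde v\rangle\le1$. The exponential martingale inequality gives $P\{\int_0^Tg_k^T\kappa\,dw>2\}\le e^{-2\lambda_k}$. Hence, with probability at least $1-\epsilon$, we have $\int_0^Tg_k^Tdr\le3\gamma$ for every $k$.

Now apply (5). The bound passes to the closure because $L^2$ convergence of the integrands implies convergence in probability, and $\mathcal G$ is countable. ∎

**Theorem 2.** Consider the system of Definition 1 with $\sigma>0$, and let $\bar R=R_{\epsilon/3}$. Suppose that $\delta\ge C\gamma\sigma\ell$ and that $\varphi$ is $((1+\theta)\bar R,\delta)$-feasible. Then there is a deterministic library controller of size $N$, with

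$$\log N\le C\Big(\frac{\gamma\ell\bar R}{\delta}\Big)^2, \tag{11}$$

that achieves $[\![\varphi]\!](x,u)\ge\delta/3$ with probability at least $1-\epsilon$ for every admissible disturbance.

*Proof.* See Appendix. ∎

For $\theta=1$, the margin condition and (11) give $N\le\epsilon^{-O(1)}e^{O(R^2/\sigma^2)}$, with universal implied constants. The required margin does not depend on $R$ or $\epsilon$. These quantities affect only the size of the library and the gusts for which it must be designed.

The stored gusts depend on the formula only through the vectors $a_i$. Suppose that $\mathcal V$ is convex and that $\varphi$ is a conjunction of "always" constraints, as in [1]. Once the gusts are fixed, finding the inputs is then a convex problem, whose branches are coupled by the linear conditions (4).

### B. Comparison with Arbitrary Feedback Controllers

The enlargement of $R$ to $R_{\epsilon/3}$ in Theorem 2 is essentially forced, because noise can imitate a gust.

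**Proposition 5.** Let $\sigma>0$. Suppose that a measurable set of paths $y$ has probability at least $1-\epsilon$ for every standard disturbance with gust bound $R$. Then it has probability at least $1/2$ for every standard disturbance with gust bound $R_\epsilon$.

*Proof.* Let $\|v\|_2\le R_\epsilon$ and $\beta=\Phi^{-1}(1-\epsilon)$. Put $\eta=(1-R/R_\epsilon)v/\sigma$, so that $\|\eta\|_2\le\beta$. Extend $w$ and $\eta$ beyond $T$ so that the total norm of $\eta$ is exactly $\beta$. Then $\zeta=-\beta^{-1}\int\eta^Tdw$ is standard normal.

Let $dP'=e^{\beta\zeta-\beta^2/2}dP$. By Girsanov's theorem, $y$ is a standard disturbance under $P'$, with gust $(R/R_\epsilon)v$. By the Neyman–Pearson lemma, an event of $P$-probability above $1/2$ has $P'$-probability above $P'\{\zeta\le0\}=\epsilon$. Apply this to the complement of the given set. ∎

**Theorem 3.** Let $\sigma>0$, and suppose that the predicates involve only the state. If some controller achieves $[\![\varphi]\!]\ge\varrho$ with probability at least $1-\epsilon$ for every standard disturbance, then $\varphi$ is $(R_\epsilon,\varrho-3\sigma\ell)$-feasible.

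*Proof.* See Appendix. ∎

For state predicates, Theorems 2 and 3 therefore compress any feedback controller. Suppose that it achieves robustness $2\delta$, with $\delta\ge C\gamma\sigma\ell$, at risk $\epsilon'$ and gust bound $R'$. Then a library of size (11) satisfies $\varphi$ at risk $\epsilon$ and gust bound $R$, provided that $(1+\theta)R_{\epsilon/3}\le R'_{\epsilon'}$.

## V. Case Study: A Bank of Integrators

Consider $n\ge2$ rotors, each modelled as an integrator with its own input and disturbance:

$$dx=u\,dt+dy,\qquad x(0)=0,\qquad\mathcal V=\mathbb R^n,\qquad\varphi=\Box_{[0,1]}\bigwedge_{i=1}^n(-\delta\le x_i\le\delta). \tag{12}$$

The choice $u=-v$ shows that $\varphi$ is $(R',\delta)$-feasible for every $R'$. Here $\ell=E\max_i\sup_{t\le1}|w_i(t)|$, which is of order $\sqrt{\log n}$.

For $\delta\ge C\sigma\sqrt{\log n}$, Theorem 2 gives a library of size $n^{O(\bar R^2/\delta^2)}$. By contrast, an ellipsoid inside a cube of half-width $\delta$ has at most the volume of a ball of radius $\delta$. Covering the gust displacements $\int_0^1v\,dt$ by such ellipsoids takes at least $(R/\delta)^n$ of them.

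**Theorem 4.** Let $\sigma>0$. Suppose that a controller for (12) produces at most $N$ distinct input signals and achieves $[\![\varphi]\!]\ge0$ with probability at least $1-\epsilon$ for every standard disturbance.

(a) If $\sigma\ell\le\delta\le R_\epsilon/9$ and $n\ge(R_\epsilon/\delta)^4$, then $\log N\ge c(\ell R_\epsilon/\delta)^2$.

(b) If $\delta\le\sigma\sqrt{(\log n)/2}$, then $N\ge\frac12e^{c\sqrt n}$, even when $R=0$.

*Proof.* See Appendix. ∎

Since $R_{\epsilon/3}\le CR_\epsilon$ for $\epsilon\le1/4$, part (a) matches (11) for fixed $\theta$, including the dependence on the risk. In part (b), take $\delta=\sigma\sqrt{(\log n)/2}$, which is a constant fraction of the noise floor. For fixed $R$, $\sigma$ and $\epsilon$, the right side of (11) stays bounded as $n\to\infty$, while $N$ must diverge. The margin condition in Theorem 2 therefore cannot be removed.

## VI. Conclusions

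For switched linear systems with bounded-energy gusts in the noise channel, the worst-case size of a trajectory library changes character at the noise floor. Above a constant multiple of the floor, nominal feasibility yields a library whose size is bounded in terms of the gust-to-noise ratio and the risk. Below a small multiple, the size can be superpolynomial in the dimension. Whether the selection rule can be made computationally efficient remains open.

## Appendix

**Proof of Theorem 1.** It suffices to construct, for every $R>0$, a Borel causal map $Q:\mathbb B(R)\to\mathbb B((1+\theta)R)$ with

$$[v-Q(v)]\le10\gamma,\qquad\log N\le CR^2. \tag{13}$$

The theorem then follows by applying (13) at radius $R/s$, where $s=\delta/(10c_0\gamma\ell)$, and using the map $v\mapsto sQ(v/s)$.

If $R\le\gamma$, take $Q=0$. Assume from now on that $R>\gamma$, so in particular $R>1$.

*A finite starting set.* On a uniform time grid, let $\Gamma v$ be zero on the first cell. On each later cell, let it equal the average of $v$ over the preceding cell. The operator $\Gamma$ is a causal contraction of $H$, and its adjoint tends strongly to the identity as the mesh tends to zero.

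Choose $k_0$ with $\lambda_{k_0}\ge4R^2$. Then choose the mesh so that $R\|g_k-\Gamma^*g_k\|_2\le1/2$ for all $k\le k_0$. Round the values of $\Gamma v$ towards zero on a lattice so fine that the $L^2$ error is at most $1/2$.

This gives a Borel causal map $Q_*:\mathbb B(R)\to\mathbb B(R)$ with a finite range $\mathcal M_*$. We have $\langle g_k,v-Q_*(v)\rangle\le1$ for $k\le k_0$ by construction, and for $k>k_0$ by Cauchy–Schwarz. Hence $[v-Q_*(v)]\le1$. No bound on $|\mathcal M_*|$ is needed.

*Iteration.* Choose $J\ge1$ with $\log|\mathcal M_*|\le4^JR^2$, and put $\mathcal M_J=\mathcal M_*$ and $r_J=R$.

For $j=J,\dots,1$, apply Proposition 3 to the set $2^j\mathcal M_j$, with radius $2^jr_j$ and with $2^{-j}\theta$ in place of $\theta$. After scaling back, we obtain a causal map from $\mathcal M_j$ onto a set $\mathcal M_{j-1}\subset\mathbb B(r_{j-1})$, where $r_{j-1}^2=(1+2^{-j}\theta)r_j^2$. Its error in $[\cdot]$ is at most $5\cdot2^{-j}(\gamma+j\log2)$.

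Let $Q$ be $Q_*$ followed by these $J$ maps. It is Borel and causal. All the radii satisfy $R\le r_j\le e^{\theta/2}R\le(1+\theta)R$. By sublinearity,

$$[v-Q(v)]\le1+5\gamma+10\log2\le10\gamma.$$

Put $z_j=4^{-j}R^{-2}\log|\mathcal M_j|$, so that $z_J\le1$. Using $r_j\le2R$ and $\gamma\le R^2$ in (8), we get

$$z_{j-1}\le16C_1\log(4+z_j)+8.$$

Fix a universal constant $z_*\ge1$ with $16C_1\log(4+z_*)+8\le z_*$. By downward induction, $z_0\le z_*$. Thus $\log|\mathcal M_0|\le z_*R^2$, which proves (13). ∎

**Proof of Theorem 2.** Use $\theta/3$ in place of $\theta$ in both Proposition 4 and Theorem 1. This at most doubles $\gamma$, and $(1+\theta/3)^2\le1+\theta$.

Proposition 4 gives an estimate $\tilde v\in\mathbb B((1+\theta/3)\bar R)$. Theorem 1 gives a causal map $Q$ on this ball with error at most $\delta/3$. Its values $v_1,\dots,v_N$ lie in $\mathbb B((1+\theta)\bar R)$, and $N$ satisfies (11). By feasibility, these values are the gusts of a library with $[\![\varphi]\!](\xi_j,u_j)\ge\delta$.

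The controller applies $u_j$, where $v_j=Q(\tilde v)$. The path $y$ on $[0,t]$ determines $\tilde v$ on $[0,t]$, and hence $v_j$ on $[0,t]$. By (4), it also determines $u_j$ on $[0,t)$. So the controller is causal, although the final index $j$ need not be known at time $t$.

The actual trajectory and $\xi_j$ have the same initial state and the same input. By linearity and continuity of paths,

$$\max_i\sup_t|a_i^T(x(t)-\xi_j(t))|\le\sup_{g\in\mathcal G}\Big|\int_0^Tg^T(dy-\tilde v\,dt)\Big|+\|\tilde v-Q(\tilde v)\|_{\mathcal G}.$$

With probability at least $1-\epsilon$, the right side is at most $6c_0\gamma\sigma\ell+\delta/3$. This is at most $2\delta/3$ when $C\ge18c_0$. Inequality (2) completes the proof. ∎

**Proof of Theorem 3.** Fix a finite set $\mathcal M\subset\mathbb B(R_\epsilon)$. Let the grid $0=t_0<\dots<t_I=T$ contain the time $\max\{t:v=v'\text{ on }[0,t]\}$ for every pair $v,v'\in\mathcal M$.

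Consider a game with $I$ rounds. In round $i$, an adversary extends the gust over $[t_{i-1},t_i)$, consistently with some member of $\mathcal M$. A planner then extends the input over the same interval. The planner wins if the final nominal robustness exceeds $\varrho-3\sigma\ell$. A winning strategy for the planner gives inputs satisfying (4), and hence the required library.

Suppose that the planner has no winning strategy. The predicates involve only the state, so robustness is continuous in $u\in L^1$. For each gust history, the input histories from which the planner can win therefore form a relatively open set. This follows by backward induction, since projections and finite intersections preserve openness. The adversary thus has a Borel winning strategy: always choose the first extension from which the planner cannot win.

Play this strategy against the given controller in the system with standard noise. Round by round, this defines an adapted gust $v\in\mathcal M$. The nominal robustness of the resulting pair $(u,v)$ is always at most $\varrho-3\sigma\ell$.

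By Markov's inequality, the peak predicate deviation caused by the noise is below $3\sigma\ell$ with probability at least $2/3$. On that event, (2) shows that the actual robustness is below $\varrho$. But by Proposition 5 it is at least $\varrho$ with probability at least $1/2$, a contradiction. ∎

**Proof of Theorem 4.** (a) Put $k=\lfloor(R_\epsilon/(9\delta))^2\rfloor\ge1$. For a set $S$ of $k$ coordinates, the constant gust $9\delta\mathbf 1_S$ has norm at most $R_\epsilon$. By Proposition 5, the controller succeeds against it with probability at least $1/2$.

Also, $\|\sigma w(1)\|_\infty\le3\sigma\ell\le3\delta$ with probability at least $2/3$. The two events intersect, so one of the $N$ inputs satisfies

$$\Big\|\int_0^1u\,dt+9\delta\mathbf 1_S\Big\|_\infty\le4\delta.$$

No input can satisfy this for two different sets $S$. Since $n\ge k^2$, we obtain $N\ge\binom nk\ge n^{k/2}$. The claim follows from $k\ge\frac12(R_\epsilon/(9\delta))^2$ and $\ell^2\le C\log n$.

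(b) Take $v=0$. Success requires $\sigma w(1)$ to lie in one of $N$ fixed cubes of half-width $\delta$. Each cube has probability at most

$$(1-2\Phi(-\delta/\sigma))^n\le\exp\big(-2n\Phi(-\delta/\sigma)\big)\le e^{-c\sqrt n},$$

where we used $\Phi(-s)\ge ce^{-s^2}$ for $s\ge0$. Therefore $Ne^{-c\sqrt n}\ge1-\epsilon\ge1/2$. ∎
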